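# Policy Changes, Volatility Changes and the Roots That Move

Claude

*Autonomous unpublished manuscript*

## Abstract

When a policy rule changes, the responses to every shock typically change with it. Conventional identification through heteroskedasticity then fails, and restrictions that hold selected impact coefficients fixed are hard to defend. We characterize all the restrictions that a linear rational expectations economy with a stable private sector places on the SVARs of two regimes. They concern the autoregressive roots. A root that moves at the break reveals one point of the private sector's response to policy. A root that survives acts as a contaminated proxy with stable loadings.

Under explicit rank conditions, one change in policy and volatility globally identifies all shocks, their impulse responses in both regimes, the contributions of luck and policy, and the effects of rules never observed. No exclusion restriction or valid instrument is used. The private equations may contain unobserved variables and disturbances with unknown dynamics. The conditions hold for almost every determinate economy with $n$ variables, $p$ lags, one lead and VAR(1) disturbances, provided $np\ge3$. For these economies we find the exact bound on the order of rival economies up to which identification holds. When several rules change or some shocks are transitory, invalid proxies complete the identification.

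## 1 Introduction

Changes in volatility identify a structural VAR (SVAR) if its impact matrix stays constant (Rigobon, 2003; Lanne and Lütkepohl, 2008). Angelini, Fanelli and Neri (2024) point out that many volatility breaks also change the impulse response functions (IRFs). They restore local identification, even with weak or contaminated proxies, when the researcher can name enough coefficients that did not change.

The difficulty is to name them. The leading example of a volatility break, the start of the Great Moderation, is close in time to a change in monetary policy. By the argument of Lucas (1976), a new rule alters expectations and hence the responses to every shock. Theory keeps the private sector's equations fixed, but it need not keep any impact coefficient fixed. This raises two questions. Which stability restrictions does theory imply for an SVAR? Are they enough to identify it?

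We answer both. We assume that some linear rational expectations private sector, which the econometrician need not specify, is the same in two regimes. Policy and shock variances may change freely. Proposition 1 gives the exact identified set. Its content can be read from the roots of the two reduced forms.

A root that *moves* at the break cannot come from the exogenous disturbances. Its right eigenvector must therefore solve the private equations with no error term. Enough such roots determine the private sector's response to policy by interpolation. A root that *survives*, while its right eigenvector changes, comes from the disturbances. Its left eigenvector gives a combination of VAR innovations that equals the same mixture of private shocks in both regimes. This is an invalid proxy generated by the economy itself, and the volatility change unmixes it.

Our main result, Proposition 5, shows that one policy change generically suffices. Take an economy with $n$ variables, $p$ lags, one lead, VAR(1) disturbances and one policy rule. Its order, defined below, is $(n-1)(p+1)$. Almost every determinate economy of this kind is identified against all rivals of order at most $(2n-1)p+n-4$, and this bound is exact. The rivals may have unobserved variables, any number of leads and arbitrary disturbance dynamics. Identification covers every IRF in both regimes and the responses under any other determinate rule.

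Some conclusions need no bound on the rivals. With persistent disturbances, the policy shock is identified among economies of any size. The division of a moderation into luck and policy, by contrast, is not identified without a bound.

**Connections with the literature.** Using policy changes to learn about the private sector goes back to Sargent (1976). The closest earlier work is Beyer and Farmer (2003), who estimate a subset of the parameters of a rational expectations model from policy breaks, and Magnusson and Mavroeidis (2014), who use breaks to identify the stable parameters of given moment conditions. Both start from specified equations. Here the equations, the unobserved variables and the disturbance dynamics are unknown, and we identify the whole system. Söderström, Ljung and Gustavsson (1976) identify backward-looking systems by switching between feedback rules.

Bacchiocchi and Fanelli (2015) and Bacchiocchi and Kitagawa (2024) obtain local identification from stability restrictions chosen by the researcher. Al-Sadoon and Zwiernik (2019) show that forward dependence is not identified from one regime without restrictions. Benati and Surico (2009) show that VAR evidence can mistake good policy for good luck.

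For counterfactuals, Beraja (2023) restricts the equilibrium equations (see also Keränen, 2026), while McKay and Wolf (2023) start from identified responses to policy news shocks. We borrow the latter's description of counterfactuals as a space of feasible paths, but we need no identified shock as an input. Our algebraic tools are minimal polynomial bases (Forney, 1975) and rational interpolation (Antoulas et al., 1990).

**Structure of the paper.** Section 2 presents the model, the identified set, the identification results and an estimator. Section 3 applies them to a New Keynesian economy. Section 4 concludes. The supplementary material contains all proofs.

## 2 SVARs with a Shift in Policy and Volatility

### 2.1 Baseline SVAR and Proxy Properties

A break divides the sample into regimes $m=1,2$. In regime $m$, the $n$ observed variables satisfy

$$Y_t=\Psi_m(L)u_t,\qquad u_t=H_m\varepsilon_t,\qquad \Sigma_m:=\operatorname{Var}(u_t)=H_m\Lambda_mH_m'. \tag{1}$$

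Here $u_t$ is the innovation of $Y_t$, $\Psi_m(0)=I_n$, and $H_m$ is nonsingular. The shocks $\varepsilon_t$ are martingale differences with diagonal covariance matrices $\Lambda_1=I_n$ and $\Lambda_2=\Lambda$. For a VAR, $\Psi_m=\Pi_m^{-1}$, where $\Pi_m$ is the autoregressive polynomial. We write $x$ for the complex argument of lag polynomials. A real power series is *summable* if its coefficients are absolutely summable.

Partition $\varepsilon_t=(\eta_t',\nu_t')'$ into $n-k$ private shocks and $k$ policy shocks, with $1\le k<n$. Partition $\Theta_m:=\Psi_mH_m=(\Theta_m^\eta,\Theta_m^\nu)$, $H_m=(H_m^\eta,H_m^\nu)$ and $\Lambda=\operatorname{diag}(\Lambda_\eta,\Lambda_\nu)$ conformably. By IRFs we mean the responses $\Theta_m\Lambda_m^{1/2}$ to one-standard-deviation shocks.

External proxies are optional. When present, they satisfy

$$z_t=R\varepsilon_t+\zeta_t, \tag{2}$$

where $\zeta_t$ is uncorrelated with $\varepsilon_t$ and $R$ is the same in both regimes. The matrix $R$ is unknown, and every proxy may load on every shock.

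### 2.2 DGP and Assumptions

The break is unanticipated and regarded as permanent, so each regime is described by a stationary equilibrium.

**Assumption 1 (Stable private sector).** There are $N$ endogenous variables $\xi_t$, with $Y_t=S\xi_t$. In regime $m$, $\xi_t=\Xi_m(L)\varepsilon_t$ with $\Xi_m$ summable, and

$$\mathbb E_t\big[P(L)\xi_{t+q}\big]=B(L)\eta_t. \tag{3}$$

The $(N-k)\times N$ polynomial matrix $P$, the summable $B$, the matrix $S$ and the integer $q\ge0$ are the same in both regimes. In addition:

(i) $P(x)$ has full row rank at every complex $x\ne0$.

(ii) If $\Gamma$ is an $N\times k$ polynomial matrix with $P\Gamma=0$ and full column rank at every $x$, then $K:=S\Gamma$ has full column rank at every $x$.

All of $N,P,B,S,q$ are unknown. The $k$ policy equations are left unspecified, and the equilibrium need not be unique. Condition (i) is controllability: dynamics that no policy can affect belong in $B$. Condition (ii) is observability: movements that policy causes in $\xi_t$ show up in $Y_t$. It holds automatically when $\xi_t=Y_t$.

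Two objects summarize the private sector. The first is the **transmission**, the family of column spaces of $K(x)$. When $k=1$, the ratios of the entries of $K$ give the response of each variable to a fully anticipated path of the policy instrument.

Let $A$ be an $(n-k)\times n$ minimal polynomial basis of the rows that annihilate $K$, so that $\ker A(x)=\operatorname{col}K(x)$ at every $x$. Its row degrees are $\mu_1,\dots,\mu_{n-k}$. We call $d=\sum_i\mu_i$ the *order* of the economy and $\mu=\max_i\mu_i$ its *span*. When $k=1$, $d=\deg K$.

The second object is the **policy menu**

$$\mathcal M=\{S\xi:\ \xi\text{ is summable and }P\xi\text{ is a polynomial of degree}<q\}.$$

It contains the paths that $Y_t$ can follow after a policy announcement made at the steady state. Under any rule, the response to a policy shock lies in $\mathcal M$, and the response to private shock $j$ lies in $\Theta_1^\eta e_j+\mathcal M$. The rule selects among these paths.

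Lemma S.1 shows that $\mathcal M=\{y\text{ summable}:Ay\in J\}$ for a finite-dimensional space $J$ of polynomial vectors. The number $f=\dim J$ counts forward-looking directions. It is at most the total number of leads in (3).

**Assumption 2 (Roots).** Each $\Psi_m$ is rational and summable. Each finite pole $x$ is simple, with a rank-one residue $a_m(x)b_m(x)'$. If $x$ is a pole in both regimes, then $a_1(x)$ and $a_2(x)$ are linearly independent.

We call the poles *roots* and the vectors $a_m(x)$ *modes*, and we take conjugate vectors at conjugate roots. In a VAR whose determinant has simple zeros, $a_m(x)$ and $b_m(x)$ are the right and left null vectors of $\Pi_m(x)$. A root is **moving** if it belongs to one regime only and **surviving** if it belongs to both. Their numbers are $n_M$ and $n_S$.

Assumption 2 concerns only the reduced form. If some roots violate it, our sufficient conditions remain valid when applied to the other roots.

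Two economies are *equivalent* if they have the same $k$ and the same $(\Psi_m,\Sigma_m)$. When proxies are used, they must also have the same $\operatorname{Cov}(z_t,u_t)$ in each regime. An object is *identified* in a class if all equivalent economies in the class agree on it, up to the ordering and signs of the shocks. Identification is thus global throughout.

### 2.3 The Stability Restrictions Implied by Theory

**Proposition 1 (Identified set).** Fix summable $\Psi_1,\Psi_2$ and let $(H_1,H_2,\Lambda)$ satisfy (1). Let $A$ be an $(n-k)\times n$ minimal basis, and let $J$ be a finite-dimensional space of polynomial vectors. An economy satisfying Assumption 1 with these $H_1,H_2,\Lambda$, transmission $\ker A(x)$ and menu $\{y:Ay\in J\}$ exists if and only if every column of

$$A\,\big(\Theta_2^\eta-\Theta_1^\eta,\ \ \Theta_1^\nu,\ \ \Theta_2^\nu\big) \tag{4}$$

belongs to $J$.

Hence $(H_1,H_2,\Lambda,A)$ is compatible with theory exactly when (4) is a polynomial. Setting its residues to zero gives the restrictions in a usable form.

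**Corollary 1 (Moving and surviving roots).** Under Assumption 2, $(H_1,H_2,\Lambda,A)$ is compatible with Assumption 1 if and only if the following hold.

(a) At every moving root, $A(x)a_m(x)=0$.

(b) At every surviving root, either $A(x)a_1(x)=A(x)a_2(x)=0$, or the factors of the residues can be scaled so that

$$A(x)a_1(x)=A(x)a_2(x)\ne0,\qquad b_1(x)'H_1=b_2(x)'H_2=(\rho(x)',\,0_{1\times k}) \tag{5}$$

for some vector $\rho(x)$.

When $k=1$, the first alternative in (b) cannot occur.

By (5), $b_m(x)'u_t=\rho(x)'\eta_t$ in both regimes. This *internal proxy* may be contaminated by every private shock, but its loadings are stable and it excludes the policy shocks. Stack the real and imaginary parts of the rows $\rho(x)'$ in a real matrix $R_I$.

### 2.4 SVARs with Theory-Implied Stability Restrictions

#### 2.4.1 Identification

Assumptions 1 and 2 are maintained from here on. We first recover the transmission and then the shocks.

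Let $k=1$, and let $\mathcal Y(x)$ be the span of the modes at the root $x$. It is a line at a moving root and a plane at a surviving root. For a bound $\bar d\ge d$, define

$$\mathcal V=\{\tilde K\in\mathbb R[x]^n:\ \deg\tilde K\le\bar d,\ \ \tilde K(x)\in\mathcal Y(x)\text{ at every root}\}.$$

This linear space is computed from the reduced form, and it contains $K$ by Corollary 1. The rank condition is:

**(R)** All elements of $\mathcal V$ are polynomial multiples of one vector.

For general $k$ and a bound $\bar\mu\ge\mu$, we use:

**(R′)** The real polynomial rows $c$ of degree at most $\bar\mu$ with $c(x)a_m(x)=0$ at every moving root span a space of dimension $n-k$ over the rational functions.

**Proposition 2 (Identification of the transmission).**

(i) Let $k=1$. Under (R), the transmission is identified among economies of order at most $\bar d$. Condition (R) is also necessary if the vectors $b_1(x)$ at the surviving roots are linearly independent.

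(ii) Let $k=1$. Condition (R) requires

$$n_M+n_S\ge\bar d+\mu+1,\qquad (n-1)n_M+(n-2)n_S\ge(n-1)(\bar d+1)+d. \tag{6}$$

Conversely, (6) implies (R) unless the vectors $A(x)a_1(x)$ at the surviving roots lie in a proper algebraic set.

(iii) For any $k$, under (R′) the transmission is identified among economies of span at most $\bar\mu$.

Two further conditions concern the shocks:

**(S)** $\operatorname{rank}R_I=n-k$.

**(V)** The diagonal entries of $\Lambda_\eta$ are distinct.

Condition (S) says that every combination of private shocks excites some surviving root. Let $J^*$ be the span of the columns of (4), and let $\mathcal M^*=\{y\text{ summable}:Ay\in J^*\}$. By a *counterfactual rule* we mean any set of linear equations in past, current and expected values of $Y_t$, with its own shocks.

**Proposition 3 (Shocks and counterfactuals).** Consider the economies that have the true transmission.

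(i) Without external proxies, the IRFs to the private shocks in both regimes are identified if and only if (S) and (V) hold. In that case $\Lambda_\eta$ is identified. If $k=1$, so are the IRFs to the policy shock.

(ii) With the proxies (2), suppose that $(R_I,0)$ and $R$ together have rank $n$ and that the entries of $\Lambda$ are distinct. Then all IRFs in both regimes and $\Lambda$ are identified.

(iii) Under (S) and (V), $\mathcal M^*$ is identified and is the smallest menu of any equivalent economy. If $\dim J^*=f$, then $\mathcal M^*=\mathcal M$. In that case, take any counterfactual rule under which the true economy has an equilibrium. Every equivalent economy in which that rule is determinate predicts the true responses.

Part (i) separates luck from policy. It identifies $\Theta_2^\eta$, the response under the new rule to private shocks of the *old* size. Part (ii) gives invalid proxies a precise role. They supply the $n-\operatorname{rank}R_I$ directions that the roots miss, namely those of the policy shocks and of transitory private shocks.

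The next result shows what remains when the size of the economy is unrestricted. Let $\mathcal U$ be the linear space of real matrices that have every $\rho(x)'$ as a left eigenvector.

**Proposition 4 (Economies of arbitrary size).** Let $k=1$, let (S) and (V) hold, and place no bound on the order.

(i) The IRFs to the policy shock in both regimes are identified.

(ii) The IRFs to the private shocks are identified among economies satisfying (V) if and only if every matrix in $\mathcal U$ is diagonal. This holds if each surviving root is excited by only one shock.

(iii) The transmission is not identified. Every positive multiple of $\Lambda_\eta$ is compatible with the data.

We now show that the conditions of Propositions 2 and 3 are typical. Consider the economies

$$\mathbb E_t[P(L)Y_{t+1}]=w_t,\qquad w_t=\Phi w_{t-1}+F\eta_t,\qquad C_m(L)Y_t=\nu_t, \tag{7}$$

with $\deg P=p+1$, $\deg C_m=p\ge1$ and $\Phi$ stable. All coefficients of $(P,C_1,C_2,\Phi,F,\Lambda)$ are free. Put $D_m=(P',C_m')'$.

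A parameter value is *determinate* if, in each regime, $\det D_m$ has $n-k$ zeros inside the unit circle and none on it, and the summable equilibrium is unique. The determinate values contain an open set.

**Proposition 5 (One policy change suffices).** For almost every determinate parameter value in (7), both reduced forms are finite-order VARs and Assumptions 1 and 2 hold, with

$$n_M=2np,\qquad n_S=n-k,\qquad d=(n-k)(p+1).$$

Conditions (S) and (V) hold, $\dim J^*=f$, and $H_2^\eta-H_1^\eta$ has full column rank. Moreover:

(i) Let $k=1$ and $\bar d\ge d$. The transmission is identified among **all** economies of order at most $\bar d$ that satisfy Assumption 1 if and only if

$$\bar d\le(2n-1)p+n-4. \tag{8}$$

In that case the IRFs to all $n$ shocks in both regimes and $\Lambda_\eta$ are identified. So are the responses under every counterfactual rule, in the sense of Proposition 3(iii). The value $\bar d=d$ satisfies (8) exactly when $np\ge3$.

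(ii) Let $k<n$ be arbitrary and $p\ge2$. Among all economies of span at most $p+1$, the transmission, the IRFs to the private shocks, $\Lambda_\eta$ and the counterfactual responses are identified. Any proxies (2) whose loadings on $\nu_t$ have rank $k$ also identify the IRFs to each policy shock.

Since $H_2^\eta-H_1^\eta$ has full column rank, the impact effect of every private shock changes at the break. Note also that (7) describes only the true economy. The econometrician need not know that all variables are observed, that there is one lead, or that the disturbances are VAR(1).

#### 2.4.2 Estimation

Let $k=1$, and suppose both reduced forms are finite-order VARs. The identification argument gives an estimator that needs only linear algebra. Let $T$ be the sample size and $\tau_T=1/\log T$.

1. Compute the eigenvalues of the two estimated companion matrices. Discard those of modulus below $\tau_T$. Pair eigenvalues from different regimes that are within $\tau_T$ of each other, and replace each pair by its average. The reciprocals are the estimated roots, and the eigenvectors give $\hat a_m$ and $\hat b_m$.
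2. For $j=0,1,\dots$, minimize $\sum_x\operatorname{dist}(\tilde K(x),\hat{\mathcal Y}(x))^2$ over real $\tilde K$ of degree at most $j$ with unit coefficient norm. Stop when the minimum falls below $\tau_T$, and call the minimizer $\hat K$.
3. At each surviving root, regress $\hat K(x)$ on $(\hat a_1,-\hat a_2)$ to obtain $(\alpha_1,\alpha_2)$. Stack the real and imaginary parts of $\hat b_m'/\alpha_m$ in $W_m$. Reduce both matrices to $n-1$ rows using the leading left singular vectors of $W_1$.
4. Find $Z$ such that $ZW_1\hat\Sigma_1W_1'Z'=I$ and $ZW_2\hat\Sigma_2W_2'Z'=\hat\Lambda_\eta$ is diagonal. Set $\hat H_1^\eta=\hat\Sigma_1W_1'Z'$ and $\hat H_2^\eta=\hat\Sigma_2W_2'Z'\hat\Lambda_\eta^{-1}$. The policy impact vector $h_m$ solves $W_mh_m=0$ and $h_m'\hat\Sigma_m^{-1}h_m=1$.

**Proposition 6 (Asymptotic properties).** Suppose (R) holds for some $\bar d\ge d$, and (S) and (V) hold. Suppose the estimators of $(\Pi_m,\Sigma_m)_{m=1,2}$ are jointly $\sqrt T$-asymptotically normal. Then Step 2 stops at $j=d$ with probability tending to one. Once signs and ordering are fixed, the estimators of $K$, $\Lambda_\eta$ and the IRFs at any finite set of horizons are consistent and jointly $\sqrt T$-asymptotically normal.

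## 3 A New Keynesian Economy from the Great Inflation to the Great Moderation

Let $Y_t=(y_t,\pi_t,i_t)'$ collect output, inflation and the interest rate, with

$$\begin{aligned}
y_t&=\gamma\mathbb E_ty_{t+1}+(1-\gamma)y_{t-1}-\sigma(i_t-\mathbb E_t\pi_{t+1})+w_{1t},\\
\pi_t&=\beta_f\mathbb E_t\pi_{t+1}+\beta_b\pi_{t-1}+\varkappa y_t+w_{2t},\\
i_t&=\varrho_mi_{t-1}+\phi_{y,m}y_t+\phi_{\pi,m}\pi_t+\nu_t.
\end{aligned}$$

Take $0<\gamma<1$ and $\sigma,\varkappa,\beta_f,\beta_b,\varrho_m>0$. Let $w_{1t}$ and $w_{2t}$ be AR(1) processes driven by separate shocks, with nonzero coefficients. Write $\alpha(x)=x-\gamma-(1-\gamma)x^2$ and $\beta(x)=x-\beta_f-\beta_bx^2$. Then

$$A(x)=\begin{pmatrix}\alpha(x)&-\sigma&\sigma x\\-\varkappa x&\beta(x)&0\end{pmatrix},\qquad K(x)=\begin{pmatrix}\sigma x\beta(x)\\ \sigma\varkappa x^2\\ \sigma\varkappa x-\alpha(x)\beta(x)\end{pmatrix},$$

so $\mu_1=\mu_2=2$ and $d=4$.

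**The roots.** Each $\det D_m$ has degree five. Suppose both regimes are determinate with nonsingular $H_m$. Suppose also that these ten zeros and the two disturbance roots are distinct, and that the rule change alters the mode at each disturbance root. Step 2 of the proof of Proposition 5 then gives six moving roots and two surviving roots.

At a moving root with mode $(a_y,a_\pi,a_i)'$, Corollary 1 gives $\beta(x)a_\pi=\varkappa x\,a_y$. Each moving root is thus an observation on the Phillips curve that is free of the cost-push disturbance.

**Identification.** With $\bar d=4$, the second inequality in (6) reads $14\ge14$, so both kinds of roots are needed. Condition (R) does hold. For $\tilde K\in\mathcal V$, each entry of $A\tilde K$ has degree at most six. It vanishes at the six moving roots and at the root of the other equation's disturbance, so it is zero.

Condition (S) holds as well. If the two private variances change by different factors, all three shocks and their IRFs are identified in both regimes, and so is the split between luck and policy. No zero in $A$ was imposed on the rival economies. Counterfactual rules are identified if, in addition, the $2\times4$ matrix $A(0)(H_2^\eta-H_1^\eta,H_1^\nu,H_2^\nu)$ has rank two.

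**Larger rivals.** With $\bar d\ge5$, (6) fails and the transmission is lost. By Proposition 4, the IRFs remain identified among economies of any size that satisfy (V).

## 4 Concluding Remarks

A change in policy makes impact coefficients unreliable sources of stability restrictions, but it creates restrictions on the roots. Combined with a change in volatility, these generically identify the shocks, their regime-dependent effects and the effects of other rules.

The results have limits. We maintain the invertibility assumed in SVARs and require the disturbance dynamics to be stable. Condition (R′) is only sufficient, and (R) is proved necessary only when the vectors $b_1(x)$ at the surviving roots are independent. The asymptotics are pointwise, and the estimator will be imprecise when the roots move little. Inference that is uniform in the size of the policy change remains open.

## Supplementary Material

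### S.1 Preliminaries

We use the following facts from Forney (1975). Every subspace of real rational vectors has a *minimal basis*: a polynomial basis with full rank at every complex $x$ and a full-rank matrix of highest-degree coefficients. Its degrees depend only on the subspace. The degrees of a subspace and those of its annihilator have the same sum.

By the Smith form, a polynomial matrix with full rank at every $x$ has a polynomial one-sided inverse. Finally, comparing moving-average coefficients shows that (3) is equivalent to

$$P\Xi_m-x^q(B,0)\ \text{ is a polynomial of degree}<q. \tag{S.1}$$

**Lemma S.1.** The set $J=A\mathcal M$ is a finite-dimensional space of polynomial vectors, and $\mathcal M=\{y\text{ summable}:Ay\in J\}$. If equation $i$ has $q_i$ leads, then $\dim J\le\sum_iq_i$.

*Proof.* By Assumption 1(i), the Smith form is $P=E_1(\Delta,0)E_2$, with $E_1,E_2$ unimodular and $\Delta$ diagonal with monomial entries. We may take $\Gamma$ to be the last $k$ columns of $E_2^{-1}$. Since $AS\Gamma=0$, we have $ASE_2^{-1}=(E_3,0)$ for a polynomial $E_3$. Hence $AS=QP$, where $Q=E_3\Delta^{-1}E_1^{-1}$ is a polynomial in $x$ and $1/x$.

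For $y=S\xi\in\mathcal M$, the power series $Ay=Q(P\xi)$ therefore has finitely many terms. Entry $i$ of $P\xi$ has degree below $q$ and is divisible by $x^{q-q_i}$. This gives the dimension bound.

It remains to show that every summable $y$ with $Ay=0$ lies in $\mathcal M$. Let $K^-$ be a polynomial left inverse of $K$. The rows of $I-KK^-$ annihilate $K$, so they are rational combinations of the rows of $A$. Thus $y=KK^-y=S\xi$, where $\xi=\Gamma K^-y$ is summable and $P\xi=0$. ∎

### S.2 Proofs of Proposition 1 and Corollary 1

*Necessity.* By (S.1), the columns of $\Theta_2^\eta-\Theta_1^\eta$, $\Theta_1^\nu$ and $\Theta_2^\nu$ lie in $\mathcal M$. Hence the columns of (4) lie in $J$.

*Sufficiency.* Let the columns of $V(x)$ be a basis of $J$, and put $B_0=A\Theta_1^\eta$. By hypothesis, $A\Theta_m-(B_0,0)=V(x)G_m$ for constant matrices $G_m$. Define $s_t=G_m\varepsilon_t$ in regime $m$, and let $\xi_t=(Y_t',s_t')'$. In both regimes,

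$$A(L)Y_t-V(L)s_t=B_0(L)\eta_t,\qquad \mathbb E_ts_{t+1}=0.$$

This is (3) with $q=1$ and

$$P=\begin{pmatrix}xA&-xV\\0&I\end{pmatrix}.$$

The matrix $P$ has full row rank for $x\ne0$. Its kernel has the basis $(K',0)'$, where $K$ is a minimal basis of the kernel of $A$. So Assumption 1 holds. Finally, $P\xi$ is constant exactly when $s$ is constant and $Ay=Vs$. The menu is therefore $\{y:Ay\in J\}$. ∎

*Corollary 1.* Matrix (4) is rational, so it is a polynomial exactly when its residues vanish. At a moving root this means $Aa_mb_m'H_m=0$, which is (a) because $b_m'H_m\ne0$. At a surviving root it means

$$Aa_1b_1'H_1=Aa_2b_2'H_2,$$

with zeros in the last $k$ columns. Either both sides vanish, or they are the same rank-one matrix. This is (b). If $k=1$, then $\ker A(x)$ is a line and cannot contain two independent modes. ∎

### S.3 Proof of Proposition 2

The following lemma constructs rival economies. The residues are scaled as in (5) for the true economy.

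**Lemma S.2.** Let $k=1$. Let $U$ be real and nonsingular, with $\rho(x)'U=c(x)\rho(x)'$ at each surviving root. Let $\tilde K$ be a real polynomial vector. Suppose $\tilde K(x)$ is a nonzero multiple of $a_m(x)$ at each moving root, and of $a_1(x)-c(x)a_2(x)$ at each surviving root. Take a singular value decomposition

$$\Lambda_\eta^{-1/2}U=Q_2\tilde\Lambda_\eta^{-1/2}Q_1'. \tag{S.2}$$

Then some equivalent economy has private variance ratios $\tilde\Lambda_\eta$, and its private IRFs in regime $m$ are the true ones times $Q_m$. Its transmission is generated by $\tilde K$ divided by the greatest common divisor of its entries.

*Proof.* Set $\tilde H_1=H_1\operatorname{diag}(Q_1,1)$ and $\tilde H_2=H_2\operatorname{diag}(UQ_1,1)$, and keep $\Lambda_\nu$. By (S.2), $UQ_1\tilde\Lambda_\eta^{1/2}=\Lambda_\eta^{1/2}Q_2$, so (1) holds and the IRFs are as stated.

The common divisor does not vanish at any root. Hence condition (a) of Corollary 1 holds. For (b), replace $(a_2,b_2)$ by $(ca_2,b_2/c)$. Then $a_1-ca_2$ lies in the new transmission, and

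$$b_2'\tilde H_2/c=(\rho'Q_1,0)=b_1'\tilde H_1.\qquad∎$$

*Part (i).* By Corollary 1, the vector $\tilde K$ of any equivalent economy of order at most $\bar d$ lies in $\mathcal V$. The entries of $K$ are coprime, and so are those of $\tilde K$. Under (R), $\tilde K$ is therefore a constant multiple of $K$.

If (R) fails, choose $K^\dagger\in\mathcal V$ that is not a multiple of $K$. For small $t\ne0$, the vector $K+tK^\dagger$ is nonzero at every root. At surviving roots it is proportional to $a_1-c(x)a_2$, with $c(x)$ near one and $c(\bar x)=\overline{c(x)}$.

If the $b_1(x)$ are independent, so are the $\rho(x)$. Complete them to a basis with real vectors. Define $U$ by $\rho(x)'U=c(x)\rho(x)'$, and let it fix the added vectors. This $U$ is real and nonsingular. Lemma S.2 gives an equivalent economy of order at most $\bar d$ with a different transmission.

*Part (ii).* Consider the map $\tilde K\mapsto v=A\tilde K$ on vectors of degree at most $\bar d$. Its kernel consists of the multiples of $K$ and has dimension $\bar d-d+1$. Its image therefore has dimension

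$$(n-1)(\bar d+1)+d=\sum_i(\bar d+\mu_i+1).$$

So the image is the whole space of vectors with $\deg v_i\le\bar d+\mu_i$.

Put $g(x)=A(x)a_1(x)$. Then $\tilde K\in\mathcal V$ exactly when

$$v(x)=0\ \text{ at moving roots},\qquad v(x)\in\mathbb C\,g(x)\ \text{ at surviving roots}. \tag{S.3}$$

Thus (R) holds if and only if (S.3) forces $v=0$. The system is invariant under conjugation, so we may allow complex $v$.

Counting equations gives the second inequality in (6). If the first fails, take an index $i$ with $\mu_i=\mu$. Then $e_i$ times the monic polynomial vanishing at all roots is a nonzero solution.

Conversely, assume (6) and put $l_i=n_M+n_S-\bar d-\mu_i-1$. Then $l_i\ge0$ and $\sum_il_i\ge n_S$. Assign each surviving root to an index, with at most $l_i$ roots assigned to $i$, and set $g(x)=e_i$ at those roots. Now $v_i$ vanishes at no fewer than $\bar d+\mu_i+1$ points, so $v=0$.

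Some maximal minor of (S.3) is therefore a nonzero polynomial in the $g(x)$. It remains nonzero under the constraint $g(\bar x)=\overline{g(x)}$, because the real and imaginary parts are an invertible linear change of variables.

*Part (iii).* By Corollary 1(a), the rows of $A$ and those of any rival $\tilde A$ are among the rows in (R′). Both matrices have rank $n-k$, so they span the same rational space. ∎

### S.4 Proofs of Propositions 3 and 4

For an equivalent economy, write $\tilde H_m=H_mU_m$. By (1), the matrix $O_m=\Lambda_m^{-1/2}U_m\tilde\Lambda_m^{1/2}$ is orthogonal, and the rival IRFs are the true ones times $O_m$.

*Proposition 3(i).* The relative scaling in (5) depends only on the transmission. Hence

$$(R_I,0)U_1=(R_I,0)U_2,\quad\text{and the last $k$ columns are zero.} \tag{S.4}$$

Under (S), the upper-right blocks of $U_1$ and $U_2$ vanish, and their upper-left blocks equal a common matrix $Q$. Since $O_m$ is orthogonal, the lower-left blocks vanish too. So $QQ'=I$ and $Q\tilde\Lambda_\eta Q'=\Lambda_\eta$. Under (V), $Q$ is a signed permutation. If $k=1$, the remaining entry of $O_m$ is $\pm1$.

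If (S) fails, take a real $v\ne0$ with $R_Iv=0$. Let $U_1$ be a small rotation in the plane spanned by $(v',0)'$ and $e_n$, and let $U_2=I$. If (V) fails, let $U_1=U_2$ be a small rotation of two private shocks with equal variance ratios. In both cases Corollary 1 gives an equivalent economy with different private IRFs.

*Proposition 3(ii).* In each regime, $\operatorname{Cov}(z_t,u_t)\Sigma_m^{-1}H_m=R$. The rival loadings are also stable, so $RU_1=RU_2$. Together with (S.4) and the rank assumption, this gives $U_1=U_2$. The common matrix is orthogonal and satisfies $U_1\tilde\Lambda U_1'=\Lambda$. It is therefore a signed permutation.

*Proposition 3(iii).* By the proof of (i), $U_1$ and $U_2$ are block diagonal with the same private block. So the column span $J^*$ of (4) is the same in every equivalent economy. By Proposition 1, every equivalent menu contains $\mathcal M^*$, and $\mathcal M^*$ is attained.

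If $\dim J^*=f$, then $J^*=J$. Every path feasible in the true economy is then feasible in every rival. A true counterfactual equilibrium is thus an equilibrium of the rival, and it is the only one if the rule is determinate there. ∎

*Proposition 4.* Corollary 1 applies to any rival, whatever its transmission. It shows that $(\rho(x)',0)U_1$ and $(\rho(x)',0)U_2$ are proportional and have last entry zero. As above, (S) makes $U_1$ and $U_2$ block diagonal. This proves (i).

Let $U$ be the private block of $U_2U_1^{-1}$. Then $U\in\mathcal U$, and (S.2) holds with $Q_m$ equal to the private block of $O_m$. Suppose $U$ is diagonal and the entries of $\tilde\Lambda_\eta$ are distinct. Then $Q_1$ and $Q_2$ are signed permutations with the same ordering, and the IRFs agree.

Conversely, take any nonsingular $U\in\mathcal U$. Lagrange interpolation supplies a real $\tilde K$ as required in Lemma S.2. If $U_0\in\mathcal U$ is not diagonal, use $U=I+tU_0$ with small $t\ne0$. The rival then satisfies (V). Its $Q_1$ and $Q_2$ cannot both be signed permutations, since $U$ is near $I$ and is not diagonal.

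If each root is excited by one shock, (S) implies that every coordinate vector is proportional to some $\rho(x)$. Then all matrices in $\mathcal U$ are diagonal. This proves (ii).

For (iii), take $U=tI$ with $t>0$. It gives $\tilde\Lambda_\eta=\Lambda_\eta/t^2$, and a different transmission when $t\ne1$. ∎

### S.5 Proof of Proposition 5

*Step 1: generic properties.* For almost every $P$, both $P(x)$ at every $x$ and the leading coefficient have full row rank. Indeed, the exceptions form an algebraic set, and it omits the matrix with rows $x^{p+1}e_i'+e_{i+1}'$. So we may take $A=P$, all $\mu_i$ equal $p+1$, and $d=(n-k)(p+1)$.

For almost every $(P,C_m)$, the polynomial $\det D_m$ has $np+n-k$ simple nonzero zeros. This is a polynomial condition, and it holds in diagonal examples. Given $P$ and any finite set of points, almost every $C_2$ makes $D_2$ nonsingular on that set. So the zeros of $\det D_1$ and $\det D_2$ are generically disjoint.

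Also generically, $F$ is nonsingular and the entries of $\Lambda$ are distinct. The eigenvalues of $\Phi$ are distinct and nonzero, and their reciprocals avoid the zeros of $\det D_m$.

*Step 2: the equilibrium.* Put $B(x)=(I-\Phi x)^{-1}F$. The equilibrium conditions are

$$D_m\Theta_m=\begin{pmatrix}X_m^\eta+xB(x)&X_m^\nu\\0&I_k\end{pmatrix},\qquad (X_m^\eta,X_m^\nu)=P(0)H_m. \tag{S.5}$$

At a zero $\omega$ of $\det D_m$ inside the unit circle, let $(g_\omega',\gamma_\omega')$ be the left null vector of $D_m(\omega)$. The solution of (S.5) is summable exactly when these vectors annihilate the right-hand side at the respective zeros. Uniqueness therefore means that the $n-k$ vectors $g_\omega$ form a basis. The solution then exists, and

$$g_\omega'X_m^\eta=-\omega\,g_\omega'(I-\omega\Phi)^{-1}F. \tag{S.6}$$

Determinacy is thus an open condition where the zeros are simple. It holds when $D_m=\operatorname{diag}(x-\omega_1,\dots,x-\omega_{n-k},I_k)$ with distinct $\omega_i\in(0,1)$.

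Suppose $X_m^\eta$ is nonsingular; Step 3 shows that this is generic. By (S.5),

$$\det\Theta_m=\frac{\det[(I-\Phi x)X_m^\eta+xF]}{\det(I-\Phi x)\,\det D_m}.$$

The numerator is nonzero, has degree at most $n-k$, and vanishes at the $n-k$ inside zeros. It cancels them exactly, so $\Theta_m$ is nonsingular on the closed unit disc.

By (S.5), $\Theta_m^{-1}$ can have finite poles only at zeros of that numerator. It therefore has none, and it is a polynomial. The reduced form is a VAR with simple roots. These are the outside zeros of $\det D_m$ and the reciprocals of the eigenvalues of $\Phi$.

The outside zeros are moving roots, $np$ in each regime. Now take an eigenvalue of $\Phi$ with right eigenvector $v$ and left eigenvector $v_*'$. At its reciprocal $x$, (S.5) gives

$$a_m=D_m(x)^{-1}(v',0)',\qquad \rho'\propto v_*'F.$$

Since $Pa_1=Pa_2=v$, the two modes are dependent only if they are equal. That requires $C_2(x)a_1=0$, which fails for almost every $C_2$. Assumption 2 and (S) follow.

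*Step 3: the menu.* Fix $(P,C_1,C_2)$. By (S.6), $X_m^\eta$ is rational in $(\Phi,F)$. Let $G$ have the regime-1 vectors $g_\omega'$ as rows. Evaluate at

$$F=I,\qquad \Phi=G^{-1}\operatorname{diag}\big((1-\epsilon)/\omega\big)G.$$

This $\Phi$ need not be stable, since we only check that a rational function is nonzero. We obtain $X_1^\eta=-\epsilon^{-1}G^{-1}\operatorname{diag}(\omega)G$. Meanwhile $X_2^\eta$ stays bounded as $\epsilon\to0$, because the two regimes have different zeros.

Hence $\det X_1^\eta$ and $\det(X_2^\eta-X_1^\eta)$ are nonzero rational functions. By symmetry, so is $\det X_2^\eta$. All three are nonzero almost everywhere.

Here $J$ consists of constant vectors in $\mathbb R^{n-k}$, and $J^*$ contains the columns of $X_2^\eta-X_1^\eta=P(0)(H_2^\eta-H_1^\eta)$. So $J^*=J$, and $H_2^\eta-H_1^\eta$ has full column rank.

*Step 4: part (i).* In (S.3), the vectors $g(x)$ are the eigenvectors of $\Phi$. Express the unknown polynomial vector in this basis. Each coordinate has degree at most $\bar d+p+1$. The conditions say exactly that it vanishes at the $2np$ moving roots and at $n-2$ surviving roots.

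So (R) holds if and only if $\bar d+p+1<2np+n-2$, which is (8). The vectors $b_1(x)$ at the surviving roots are independent. Propositions 2(i) and 3 now give the claims. Substituting $\bar d=(n-1)(p+1)$ in (8) gives $np\ge3$.

*Step 5: part (ii).* We verify (R′) with $\bar\mu=p+1$. Let $(x_i,a_i)$, $i=1,\dots,np$, be the moving roots and modes of one regime.

First, the $np$ vectors $(x_ia_i',\dots,x_i^pa_i')'$ are independent. Suppose a combination with weights $\theta_i$ vanishes. The sequence $y_h=\sum_i\theta_ix_i^{-h}a_i$ satisfies $D_m(L)y_h=0$ for every integer $h$, and $y_{-1}=\dots=y_{-p}=0$. Thus $y(x)=\sum_{h\ge0}y_hx^h$ has absolutely summable coefficients, $Py$ is constant and $C_my=0$. Uniqueness of the equilibrium, applied to the real and imaginary parts, gives $y=0$. Since the $x_i$ are distinct, every $\theta_i$ is zero.

Write $a_i=K(x_i)v_i$. By this independence, for any nearby pairs $(\tilde x_i,\tilde v_i)$ that respect conjugation, the equations

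$$C_m(\tilde x_i)K(\tilde x_i)\tilde v_i=0,\qquad i=1,\dots,np,$$

determine nearby real lag coefficients of $C_m$. So, holding $P$ fixed, the $2np$ pairs of the two regimes can be perturbed freely.

Consider the rows $c$ of degree at most $p+1$, modulo those with $cK=0$. This quotient has dimension at most

$$n(p+2)-(n-k)=np+n+k\le2np,$$

because $p\ge2$. The functionals $c\mapsto c(x)K(x)v$ separate its points, so some $2np$ of them have trivial common kernel. A maximal minor is therefore a nonzero polynomial in the pairs. As in Section S.3, it remains nonzero when the pairs respect conjugation.

Condition (R′) thus holds at parameter values arbitrarily close to the given one. Roots and modes are locally real-analytic in the parameters, so (R′) holds almost everywhere. Propositions 2(iii) and 3 complete the proof. For the last claim, (S) and loadings of rank $k$ on $\nu_t$ give the joint rank $n$. ∎

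### S.6 Proof of Proposition 6

Nonzero eigenvalues of the companion matrices are simple, so they are estimated at rate $T^{-1/2}$. Zero eigenvalues are estimated at rate $T^{-\delta}$ for some $\delta>0$. Step 1 therefore classifies all roots correctly with probability tending to one.

The criterion in Step 2 is a quadratic form. By (R), its population version is positive definite for $j<d$. For $j=d$ it has a simple zero eigenvalue, with eigenvector $K$. The estimated form differs from it by $O_p(T^{-1/2})$, so Step 2 stops at $d$ with probability tending to one.

At the true reduced form, $K(x)=\alpha_1a_1-\alpha_2a_2$ with $\alpha_1\alpha_2\ne0$. Step 3 then imposes the scaling (5), and it yields $W_mH_m=(\bar R,0)$ with a common nonsingular $\bar R$. By (V), Step 4 gives $Z=\bar R^{-1}$ up to signs and ordering. It therefore returns the true parameters.

Near the truth, each step is smooth. The steps use simple eigenvalues, regressions of full rank, and a singular subspace separated from zero. The output does not depend on the basis chosen for that subspace. The delta method gives the result. ∎

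## References

Al-Sadoon, M. M. and Zwiernik, P. (2019). The identification problem for linear rational expectations models. arXiv:1908.09617.

Angelini, G., Fanelli, L. and Neri, L. (2024). Invalid proxies and volatility changes. arXiv:2403.08753.

Antoulas, A. C., Ball, J. A., Kang, J. and Willems, J. C. (1990). On the solution of the minimal rational interpolation problem. *Linear Algebra and its Applications*, 137–138, 511–573.

Bacchiocchi, E. and Fanelli, L. (2015). Identification in structural vector autoregressive models with structural changes, with an application to US monetary policy. *Oxford Bulletin of Economics and Statistics*, 77, 761–779.

Bacchiocchi, E. and Kitagawa, T. (2024). SVARs with breaks: Identification and inference. arXiv:2405.04973.

Benati, L. and Surico, P. (2009). VAR analysis and the Great Moderation. *American Economic Review*, 99, 1636–1652.

Beraja, M. (2023). A semistructural methodology for policy counterfactuals. *Journal of Political Economy*, 131, 190–201.

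Beyer, A. and Farmer, R. E. A. (2003). Identifying the monetary transmission mechanism using structural breaks. Working paper, European Central Bank.

Forney, G. D. (1975). Minimal bases of rational vector spaces, with applications to multivariable linear systems. *SIAM Journal on Control*, 13, 493–520.

Keränen, H. (2026). A note on the identification step in "A semistructural methodology for policy counterfactuals". arXiv:2608.10596.

Lanne, M. and Lütkepohl, H. (2008). Identifying monetary policy shocks via changes in volatility. *Journal of Money, Credit and Banking*, 40, 1131–1149.

Lucas, R. E. (1976). Econometric policy evaluation: A critique. *Carnegie-Rochester Conference Series on Public Policy*, 1, 19–46.

Magnusson, L. M. and Mavroeidis, S. (2014). Identification using stability restrictions. *Econometrica*, 82, 1799–1851.

McKay, A. and Wolf, C. K. (2023). What can time-series regressions tell us about policy counterfactuals? *Econometrica*, 91, 1695–1725.

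Rigobon, R. (2003). Identification through heteroskedasticity. *Review of Economics and Statistics*, 85, 777–792.

Sargent, T. J. (1976). The observational equivalence of natural and unnatural rate theories of macroeconomics. *Journal of Political Economy*, 84, 631–640.

Söderström, T., Ljung, L. and Gustavsson, I. (1976). Identifiability conditions for linear multivariable systems operating under feedback. *IEEE Transactions on Automatic Control*, 21, 837–840.
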